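# A Classification of Borel Protocols for Learning from Positive and Negative Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner and a teacher exchange messages while the teacher supplies correct positive and negative data. A protocol determines, from the messages, which types of data must be supplied completely. We find all learning powers of Borel protocols of this kind, for identification in the limit of countable classes by learners that need not be computable. The powers form an explicit ladder with five levels for each countable ordinal and two levels on top. The top two are the newtext switching of Jain and Stephan and learning from informant. Thus newtext switching is at least as strong as every protocol that falls short of informant. The level of a finite-state protocol can be computed. On padded classes, the classification extends to all Borel modes of presenting correct data that ignore the names of the data and never require data to be withheld. Finally, protocols that can always be started afresh have exactly four powers from text upwards, even if they impose rules on the learner.

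## 1 Introduction

A linguist recording an unwritten language depends on an arrangement with a native speaker. The speaker may produce sentences, or may list forms that nobody would use. The linguist may be allowed to choose between these tasks and to revise the choice a few times. Alternatively, the speaker may choose, perhaps without saying which task is being done thoroughly. One can invent such arrangements without end. We ask how many of them differ in what they allow the linguist to learn.

Gold [8] studied two arrangements. A *text* lists the elements of a language, and an *informant* lists both elements and non-elements. If the learner need not be computable, every countable class is learnable from informant. The classes learnable from text are those satisfying the tell-tale condition of Angluin [1].

Many models have been placed between these two. Motoki [14] and Baliga, Case and Jain [2] supplement a text by negative examples chosen for the target. More recently, Charikar, Kleinberg and Pabbaraju [6] studied annotated texts, and Li, Han, Jiang and Gao [12] studied contrastive data. Each of these works analyses particular forms of presentation.

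The closest work is that of Jain and Stephan [10], whose learners switch between requesting positive and negative data. They define basic, restarting and newtext protocols, separate them, and obtain a hierarchy by bounding the number of switches with ordinals. They single out the newtext protocol as the most natural of the three. This leaves open what other protocols could achieve, and whether anything distinguishes the newtext protocol among all of them.

We answer both questions for protocols in which an arbitrary Borel rule, applied to the whole conversation, says which types of data the teacher owes. Classes are countable, data are correct, and learners need not be computable. The main result, Theorem 5.4, states that the powers of these protocols are exactly the levels

$$\mathbf U_0\subset\cdots\subset\mathbf U_\alpha\subset\mathbf E_\alpha\subset\mathbf I_\alpha\subset\begin{matrix}\mathbf D^+_\alpha\\ \mathbf D^-_\alpha\end{matrix}\subset\mathbf U_{\alpha+1}\subset\cdots\subset\mathbf N\subset\mathbf{All}\qquad(\alpha<\omega_1).$$

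Each level has a combinatorial definition, and $\mathbf D^+_\alpha$ and $\mathbf D^-_\alpha$ are incomparable. Text is $\mathbf D^+_0$, learning with $\alpha$ newtext switches is $\mathbf U_{\alpha+1}$, unrestricted newtext switching is $\mathbf N$, and informant is $\mathbf{All}$. So the ordinal hierarchy of [10] misses only four powers between consecutive members.

Section 6 treats two extensions. The first covers modes that lose data, such as the basic protocol, on padded classes. The second covers protocols that impose rules on the learner, such as restarting with finitely many switches.

Several ideas are borrowed. Ordinal counters come from Freivalds and Smith [7]. Our notion of a conflict abstracts the example in Theorem 3.6 of [10]. Harizanov and Stephan [9] used a related obstruction, a language approximable from both sides. Lemma 5.1 adapts Wadge's lemma [15], and Lemma 5.2 uses the rank argument behind the Hausdorff–Kuratowski theorem [11]. De Brecht [4] describes the connections of these tools with mind changes. Here they are applied to protocols, whose outcome both players influence.

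## 2 Preliminaries

**Notation.** The symbol $\subset$ denotes proper inclusion. All ordinals other than $\omega_1$ are countable. A *language* is a subset of $\mathbb N$. A *class* is a countable set of languages, listed in a fixed order. The letters $\sigma,\rho$ range over the *signs* $+$ and $-$.

A *datum* is a pair $(x,\sigma)$ with $x\in\mathbb N$. Put $L^+=L\times\{+\}$ and $L^-=(\mathbb N-L)\times\{-\}$. The data in $L^+\cup L^-$ are *correct* for $L$. Note that $H^\sigma\subseteq L^\sigma$ iff $L^{-\sigma}\subseteq H^{-\sigma}$.

A *sample* $s$ is a finite set of data, and $s^\sigma$ is its part of sign $\sigma$. We write $\mathcal L[s]$ for the class of members of $\mathcal L$ for which $s$ is correct. Enumerations may contain pauses. A *$\sigma$-text* for $L$ is an enumeration of $L^\sigma$.

**Notation from Learning Theory.** Except in Corollary 3.3, learners are arbitrary functions and their hypotheses are languages. All our separating classes consist of recursive languages.

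**Definition 2.1** In round $k$ of a *play*, the learner sends a *message* $a_k\in\mathbb N$. The teacher returns a *signal* $b_k\in\mathbb N$ together with a datum or a pause. The learner then outputs a hypothesis. The *dialogue* of the play is $p=a_0b_0a_1b_1\ldots$, and its *content* is the set of data that occur. The play *exhausts* $\sigma$ for $L$ if its content includes $L^\sigma$.

(a) A *protocol* is a set $\Pi$ of pairs $(p,C)$, where $p$ is a dialogue and $C\subseteq\{+,-\}$, that is closed under enlarging $C$. It is *Borel* if each of the four sets $\{p:(p,C)\in\Pi\}$ is Borel.

(b) A play is *valid* for $L$ if its data are correct for $L$ and $(p,C)\in\Pi$, where $C$ is the set of signs it exhausts for $L$.

(c) A learner *learns* $\mathcal L$ under $\Pi$ if, in each of its plays that is valid for some $L\in\mathcal L$, almost all hypotheses equal $L$. The *power* $\mathrm{Pow}(\Pi)$ is the collection of learnable classes.

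A dialogue $p$ *guarantees* $\sigma$ if $(p,\{-\sigma\})\notin\Pi$. In that case every valid play with dialogue $p$ exhausts $\sigma$. Otherwise, every play with dialogue $p$ and correct data that exhausts $-\sigma$ is valid.

**Definition 2.2** (after Jain and Stephan [10])

(a) In the protocol $\mathrm{NewSw}$, the messages code signs, called *requests*. A pair $(p,C)$ is accepted iff the requests diverge or their limit lies in $C$.

(b) A *counter* is a pair of a sign and an ordinal. A move either keeps the counter $(\rho,\beta)$ or replaces it by $(-\rho,\gamma)$ with $\gamma<\beta$. In the protocol $\mathrm{Sw}(\sigma,\alpha)$, the messages code the moves of a counter starting at $(\sigma,\alpha)$. A pair $(p,C)$ is accepted iff the final sign of the counter lies in $C$.

**Remark 2.3** The newtext teacher of [10] gives only data of the requested sign and begins a new text after each switch. This makes no difference to the power. Its plays are valid in our sense. Conversely, a learner in the sense of [10] can be run on stored data. After each switch, give it the data of the requested sign from the beginning, in order of arrival, pausing when none is left. If the final sign is exhausted, the last phase is a text.

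A *position* is a finite dialogue $q$ consisting of complete rounds. Let $\Pi_q=\{(p,C):(qp,C)\in\Pi\}$.

**Lemma 2.4** *Suppose a finite play has dialogue $q$ and content $s$.*

(a) *If it is a play of a learner that learns $\mathcal L$ under $\Pi$, then $\mathcal L[s]\in\mathrm{Pow}(\Pi_q)$.*

(b) *If $\mathcal L[s]\in\mathrm{Pow}(\Pi_q)$, then the learner can continue so as to succeed on every extension that is valid for a member of $\mathcal L$.*

**Proof.** For (a), let the learner continue. A play valid under $\Pi_q$ for $L\in\mathcal L[s]$ becomes valid under $\Pi$ when the given play is prefixed to it. For (b), start a learner for $\mathcal L[s]$ under $\Pi_q$ and give it all data, old and new, through a queue. It sees the same content as the real play. ∎

We call the step in (b) *handing over*.

**Definition 2.5** A *$\sigma$-tell-tale* for $L\in\mathcal L$ is a finite $t\subseteq L^\sigma$ such that no $H\in\mathcal L$ satisfies $t\subseteq H^\sigma\subset L^\sigma$. If there is none, $L$ is *$\sigma$-hard* in $\mathcal L$. Otherwise we fix one and call it $t_\sigma(L)$.

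Let $A_\sigma(s)$ be the first $K\in\mathcal L[s]$ that is not $\sigma$-hard and satisfies $t_\sigma(K)\subseteq s$. If there is no such $K$, let $A_\sigma(s)=\emptyset$.

**Proposition 2.6** (Angluin [1]; see also Blum and Blum [3])

(a) *Suppose $T\in\mathcal L$ is not $\sigma$-hard. On every sequence of correct data that exhausts $\sigma$ for $T$, the values of $A_\sigma$ converge to $T$.*

(b) *If $L$ is $\sigma$-hard in $\mathcal L$, then no learner learns $\{H\in\mathcal L:H^\sigma\subseteq L^\sigma\}$ from $\sigma$-texts.*

Data of the other sign do no harm in (a). Indeed, $T$ eventually qualifies for ever, and any $K$ that qualifies infinitely often satisfies $t_\sigma(K)\subseteq T^\sigma\subseteq K^\sigma$.

**Lemma 2.7** *A language $L\in\mathcal L[s]$ is $\sigma$-hard in $\mathcal L[s]$ iff it is $\sigma$-hard in $\mathcal L$. Adding finitely many languages to a class does not change which of its old members are $\sigma$-hard.*

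**Proof.** A tell-tale remains one in any subclass. If $t$ is a $\sigma$-tell-tale for $L$ in $\mathcal L[s]$, then $t\cup s^\sigma$ is one in $\mathcal L$, because $H^\sigma\subseteq L^\sigma$ implies $s^{-\sigma}\subseteq H^{-\sigma}$. For the second statement, enlarge the tell-tale by at most one datum for each new language. ∎

**Definition 2.8** The *levels* are the following collections of classes. The first four are defined by recursion on $\alpha$.

- $\mathbf U_\alpha$ consists of the classes with at most one member and the classes in $\mathbf D^+_\beta\cup\mathbf D^-_\beta$ for $\beta<\alpha$.
- $\mathcal L\in\mathbf D^\sigma_\alpha$ iff for every $\sigma$-hard $L\in\mathcal L$ there is a sample $s\subseteq L^\sigma$ with $\mathcal L[s]\in\mathbf U_\alpha$.
- $\mathbf I_\alpha=\mathbf D^+_\alpha\cap\mathbf D^-_\alpha$.
- $\mathcal L\in\mathbf E_\alpha$ iff $\mathcal L\in\mathbf I_\alpha$ and, for all $L\subset H$ in $\mathcal L$, there is a sample $s\subseteq L^+\cup H^-$ with $\mathcal L[s]\in\mathbf U_\alpha$.
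- $\mathcal L\in\mathbf N$ iff $\mathcal L$ has no *conflict*. A conflict is a pair $L\subseteq H$ of members, possibly equal, such that $L$ is $+$-hard and $H$ is $-$-hard.
- $\mathbf{All}$ consists of all classes.

By induction, every level is closed under subclasses. Taking $s=\emptyset$ gives $\mathbf U_\alpha\subseteq\mathbf E_\alpha$, so
$$\mathbf U_\alpha\subseteq\mathbf E_\alpha\subseteq\mathbf I_\alpha\subseteq\mathbf D^\sigma_\alpha\subseteq\mathbf D^+_\alpha\cup\mathbf D^-_\alpha=\mathbf U_{\alpha+1}.$$
By Lemma 2.7, $\mathbf D^\sigma_0$ consists of the classes without $\sigma$-hard members. These are the classes learnable from $\sigma$-texts.

## 3 The Gap below Informant

The results of this section hold for all protocols, Borel or not.

**Proposition 3.1** *Every $\mathcal L\in\mathbf N$ is learnable under $\mathrm{NewSw}$, by a learner whose requests converge whenever the data are correct for a member of $\mathcal L$.*

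**Proof.** Call $K\in\mathcal L$ *high* if it includes a $+$-hard member of $\mathcal L$, and *low* otherwise. Low languages are not $+$-hard. High languages are not $-$-hard, since there is no conflict.

On the current sample $s$, the learner takes the first $K\in\mathcal L[s]$. It requests $-$ if $K$ is high and $+$ if $K$ is low. It conjectures the value of $A_\sigma$, where $\sigma$ is its request.

If the data are correct for $T\in\mathcal L$, then $K$ stabilizes, and so does $\sigma$. In a valid play the final $\sigma$ is exhausted, so the final $K$ satisfies $T^\sigma\subseteq K^\sigma$. If $K$ is high, this says $K\subseteq T$, so $T$ is high. If $K$ is low, it says $T\subseteq K$, so $T$ is low. In both cases $T$ is not $\sigma$-hard, and Proposition 2.6(a) applies. ∎

A *forcing strategy* chooses messages, depending on the signals, so that every resulting dialogue guarantees both signs.

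**Theorem 3.2** *If a class with a conflict is learnable under $\Pi$, then $\Pi$ has a forcing strategy and $\mathrm{Pow}(\Pi)=\mathbf{All}$. Consequently $\mathrm{Pow}(\mathrm{NewSw})=\mathbf N$, and the power of every protocol is either $\mathbf{All}$ or contained in $\mathbf N$.*

**Proof.** Let $\mathbf M$ learn $\mathcal L$, and let $L\subseteq H$ be a conflict. Fix an enumeration of $X=L^+\cup H^-$. The strategy simulates $\mathbf M$. It sends the messages of $\mathbf M$ and returns the real signals to it, but it gives $\mathbf M$ invented data.

*Construction, stage $n$.* Let $s$ consist of the data invented so far and the first $n$ elements of $X$. By hardness, choose $L_n,H_n\in\mathcal L$ with
$$L_n\subset L,\qquad H\subset H_n,\qquad s\subseteq L_n^+\cup H_n^-.$$
Give $\mathbf M$ an enumeration of $L_n^+\cup H_n^-\subseteq X$ that begins with $s$. After $s$ has been given, end the stage at the next hypothesis equal to $L_n$ or $H_n$.

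*Verification.* If stage $n$ never ends, put $(L',H')=(L_n,H_n)$. If all stages end, put $(L',H')=(L,H)$. In the latter case infinitely many hypotheses differ from both $L$ and $H$. So in both cases $\mathbf M$ converges to neither $L'$ nor $H'$, and the simulated play is valid for neither.

The invented content is exactly $L'^+\cup H'^-$. It is correct for both languages, and it exhausts $+$ for $L'$ and $-$ for $H'$. Hence neither $(p,\{+\})$ nor $(p,\{-\})$ lies in $\Pi$, where $p$ is the dialogue. Thus the strategy is forcing.

Any class is now learned by following this strategy and conjecturing the first language consistent with the real data. No dialogue of $\mathrm{NewSw}$ guarantees both signs, so the remaining assertions follow from Proposition 3.1. ∎

Let $\mathrm{Odd}$ be the set of odd numbers. Let $\mathcal T$ be the class from Theorem 3.6 of [10]. It consists of $L=\mathrm{Odd}$, $H=\mathrm{Odd}\cup\{0\}$, the sets $L-\{x\}$ for odd $x$, and the sets $H\cup\{y\}$ for even $y$. The pair $L,H$ is a conflict, so $\mathbf N\subset\mathbf{All}$. For this class the argument is effective.

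**Corollary 3.3** *Consider total computable learners that output characteristic indices. If such a learner learns $\mathcal T$ under $\Pi$, then every class that such a learner learns from informant is learned by such a learner under $\Pi$.*

**Proof.** In stage $n$, take $L_n=L-\{x_n\}$ and $H_n=H\cup\{y_n\}$ with large odd $x_n$ and large even $y_n$. After $s$ has been given, end the stage when dovetailing finds a hypothesis of this stage that computes $0$ on $x_n$ or $1$ on $y_n$.

If the stage never ends, none of its hypotheses is correct for $L_n$ or $H_n$. If all stages end, infinitely many hypotheses are wrong for both $L$ and $H$. So we have a computable forcing strategy. In valid plays it yields an informant, on which the given learner is run. ∎

## 4 The Ordinal Levels

We next identify the powers of the counter protocols and show that all levels differ.

**Proposition 4.1** $\mathrm{Pow}(\mathrm{Sw}(\sigma,\alpha))=\mathbf D^\sigma_\alpha$.

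**Proof.** We use induction on $\alpha$. For $\beta<\alpha$, a learner under $\mathrm{Sw}(\sigma,\alpha)$ can imitate one under $\mathrm{Sw}(\rho,\beta)$. If $\rho=-\sigma$, it first moves to $(\rho,\beta)$. If $\rho=\sigma$, every switch it needs is already available. Hence $\mathbf U_\alpha\subseteq\mathrm{Pow}(\mathrm{Sw}(\sigma,\alpha))$.

Let $\mathcal L\in\mathbf D^\sigma_\alpha$. The learner keeps its counter and conjectures $A_\sigma(s)$. It hands over as soon as $\mathcal L[s]\in\mathbf U_\alpha$. If this never happens in a valid play, then $\sigma$ is exhausted. By the definition of $\mathbf D^\sigma_\alpha$, the target is then not $\sigma$-hard, so $A_\sigma$ converges to it.

Conversely, let $\mathbf M$ learn $\mathcal L$, and let $L$ be $\sigma$-hard. By Proposition 2.6(b), $\mathbf M$ must change its counter in some finite play with content $s\subseteq L^\sigma$. Stop at the first change, say to $(-\sigma,\beta)$. Lemma 2.4(a) and the induction hypothesis give $\mathcal L[s]\in\mathbf D^{-\sigma}_\beta\subseteq\mathbf U_\alpha$. ∎

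No dialogue of $\mathrm{Sw}(\sigma,\alpha)$ guarantees both signs, so $\mathbf D^\sigma_\alpha\subseteq\mathbf N$ by Theorem 3.2.

**Lemma 4.2** *If two classes have the same $+$-hard members and the same $-$-hard members, then they belong to the same levels $\mathbf D^\sigma_\alpha$.*

**Proof.** This is clear for $\alpha=0$. For $\alpha>0$, the level $\mathbf U_\alpha$ is the union of the earlier levels $\mathbf D^\rho_\beta$. By Lemma 2.7, the hypothesis is preserved when both classes are restricted by a sample. Induction gives the result. ∎

**Theorem 4.3** *For every $\alpha$, we have $\mathbf U_\alpha\subset\mathbf E_\alpha\subset\mathbf I_\alpha$, and $\mathbf D^+_\alpha$ and $\mathbf D^-_\alpha$ are incomparable. Hence all levels are distinct.*

**Proof.** We use induction on $\alpha$. Choose nonempty classes $\mathcal A_0,\mathcal A_1,\ldots\in\mathbf U_\alpha$ such that, for every $\beta<\alpha$ and every $\rho$, infinitely many of them lie outside $\mathbf D^\rho_\beta$. For $\alpha=0$, take classes with one member. For $\alpha>0$, use the induction hypothesis.

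Let $u_n=3n+1$, $v_n=3n+2$ and $V=\{v_n:n\in\mathbb N\}$. Put
$$\mathcal B_n=\bigl\{\{3x:x\in A\}\cup\{u_n\}\cup(V-\{v_n\}):A\in\mathcal A_n\bigr\},\qquad\mathcal S=\bigcup_n\mathcal B_n.$$
The class $\mathcal B_n$ is a copy of $\mathcal A_n$ with constant coordinates added, so it belongs to the same levels. By the choice of the $\mathcal A_n$,

$(*)$ no class that includes almost all $\mathcal B_n$ lies in $\mathbf U_\alpha$.

**Claim.** $\mathcal S\in\mathbf E_\alpha-\mathbf U_\alpha$.

Each of the data $(u_n,+)$ and $(v_n,-)$ restricts $\mathcal S$ to $\mathcal B_n\in\mathbf U_\alpha$. Comparable members of $\mathcal S$ lie in the same $\mathcal B_n$. So $\mathcal S\in\mathbf E_\alpha$, and $(*)$ gives $\mathcal S\notin\mathbf U_\alpha$.

**Claim.** $\mathcal S\cup\{\emptyset,\mathbb N\}\in\mathbf I_\alpha-\mathbf E_\alpha$.

The language $\emptyset$ has no proper subset and has the $-$-tell-tale $\{(v_0,-),(v_1,-)\}$. The language $\mathbb N$ has no proper superset and has the $+$-tell-tale $\{(u_0,+),(u_1,+)\}$. By Lemmas 2.7 and 4.2, the class lies in $\mathbf I_\alpha$. For the pair $\emptyset\subset\mathbb N$, the definition of $\mathbf E_\alpha$ allows only the empty sample. This sample fails by $(*)$.

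**Claim.** $\mathcal C=\mathcal S\cup\{V\}\cup\{V-\{v_n\}:n\in\mathbb N\}$ lies in $\mathbf D^-_\alpha-\mathbf D^+_\alpha$.

The language $V$ is $+$-hard. For every sample $s\subseteq V^+$, the class $\mathcal C[s]$ includes almost all $\mathcal B_n$. Hence $\mathcal C\notin\mathbf D^+_\alpha$.

As $V$ is maximal in $\mathcal C$, it is not $-$-hard. Every other $K\in\mathcal C$ omits some $v_n$, and
$$\mathcal C[\{(v_n,-)\}]=\mathcal B_n\cup\{V-\{v_n\}\}.$$
In this class $V-\{v_n\}$ is minimal and has the $-$-tell-tale $\{(u_n,-)\}$. If $\alpha>0$, the class therefore lies in $\mathbf U_\alpha$ by Lemmas 2.7 and 4.2. If $\alpha=0$, the class is finite, so $K$ is not hard in $\mathcal C$. Thus $\mathcal C\in\mathbf D^-_\alpha$.

Complementing all members of $\mathcal C$ gives a class in $\mathbf D^+_\alpha-\mathbf D^-_\alpha$. ∎

## 5 There Are No Other Levels

We use Martin's theorem [13]: in an infinite two-player game of perfect information with countably many possible moves and a Borel winning set, one player has a winning strategy.

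Throughout this section $\Pi$ is Borel. Our games involve no data. The *Guide* chooses messages and the *Opponent* chooses signals. We say that a player wins a game if that player has a winning strategy. All winning conditions below are Borel.

The game $G(q,\sigma,\alpha)$ uses a counter starting at $(\sigma,\alpha)$. In each round the Opponent makes a counter move, the Guide sends a message, and the Opponent sends a signal. The Guide wins a play iff its dialogue guarantees the final sign under $\Pi_q$.

**Lemma 5.1** *If the Guide wins $G(q,\sigma,\alpha)$, then $\mathbf D^\sigma_\alpha\subseteq\mathrm{Pow}(\Pi_q)$. Otherwise $\mathrm{Pow}(\Pi_q)\subseteq\mathbf D^{-\sigma}_\alpha$.*

**Proof.** Suppose the Guide wins, and let $\mathbf M$ learn a class under $\mathrm{Sw}(\sigma,\alpha)$. Run $\mathbf M$ on the real data and copy its hypotheses. Treat its counter moves and the real signals as moves of the Opponent, and send the Guide's messages. A valid play under $\Pi_q$ then exhausts the final sign. So the play seen by $\mathbf M$ is valid too.

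Suppose the Opponent wins, and let $\mathbf M$ learn a class under $\Pi_q$. We learn this class under $\mathrm{Sw}(-\sigma,\alpha)$. Let $\mathbf M$ play against the Opponent's strategy while it receives the real data. Copy its hypotheses, and copy the Opponent's counter moves with opposite signs.

Let $\rho$ be the Opponent's final sign. A valid real play exhausts $-\rho$. The simulated dialogue does not guarantee $\rho$. So the play seen by $\mathbf M$ is valid.

In both cases Proposition 4.1 completes the proof. ∎

**Lemma 5.2** *Either $\mathbf N\subseteq\mathrm{Pow}(\Pi)$, or $\mathrm{Pow}(\Pi)\subseteq\mathbf D^\sigma_\alpha$ for some $\sigma$ and $\alpha$.*

**Proof.** In the game $G_*$, the Opponent names an arbitrary sign in each round instead of moving a counter. The Guide wins a play iff the signs diverge or the dialogue guarantees their limit under $\Pi$.

If the Guide wins, apply the first simulation of Lemma 5.1 to the learners of Proposition 3.1. Their requests converge, so $\mathbf N\subseteq\mathrm{Pow}(\Pi)$.

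Otherwise fix a winning strategy of the Opponent. Let $r(u)$ be the sign it names after the finite message sequence $u$. Let $F$ consist of the empty sequence $\varepsilon$ and all sequences $ua$ with $r(ua)\ne r(u)$. An infinite increasing chain in $F$ would give a play with divergent signs. Hence
$$\mathrm{rk}(u)=\sup\{\mathrm{rk}(v)+1:v\in F\text{ properly extends }u\}$$
assigns a countable ordinal to each $u\in F$.

The Opponent can follow the same strategy while moving a counter to $(r(u),\mathrm{rk}(u))$ at each nonempty $u\in F$. This wins $G(\varepsilon,r(\varepsilon),\mathrm{rk}(\varepsilon))$, and Lemma 5.1 applies. ∎

Lemma 5.1 does not distinguish between powers in the interval from $\mathbf U_\alpha$ to $\mathbf I_\alpha$. This interval needs two further games.

**Lemma 5.3** *If $\mathbf U_\alpha\subseteq\mathrm{Pow}(\Pi)\subseteq\mathbf I_\alpha$, then $\mathrm{Pow}(\Pi)$ is $\mathbf U_\alpha$, $\mathbf E_\alpha$ or $\mathbf I_\alpha$.*

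**Proof.** Call a position $q$ *rich* if $\mathbf U_\alpha\subseteq\mathrm{Pow}(\Pi_q)$, and *poor* otherwise. At a poor position, $\mathbf D^\rho_\beta\not\subseteq\mathrm{Pow}(\Pi_q)$ for some $\rho$ and some $\beta<\alpha$. Lemma 5.1 then gives $\mathrm{Pow}(\Pi_q)\subseteq\mathbf U_\alpha$. Lemma 2.4 therefore yields two facts.

1. At a rich position, a learner can hand over whenever its sample satisfies $\mathcal L[s]\in\mathbf U_\alpha$.
2. If a successful learner for $\mathcal L$ reaches a poor position with sample $s$, then $\mathcal L[s]\in\mathbf U_\alpha$.

In both of the following games the players build a dialogue $p$, and the Guide loses if a poor position occurs.

- In $G_I$, the Guide also names a sign at the end of each round. The Guide wins a play iff all positions are rich and $p$ guarantees every sign named infinitely often.
- In $G_E$, the Guide wins a play iff all positions are rich and $(p,\emptyset)\notin\Pi$.

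**Claim 1.** If the Guide wins $G_I$, then $\mathbf I_\alpha\subseteq\mathrm{Pow}(\Pi)$.

*Proof of Claim.* Let $\mathcal L\in\mathbf I_\alpha$. Follow the Guide's strategy and conjecture $A_\sigma(s)$, where $\sigma$ is the sign just named. Hand over as soon as $\mathcal L[s]\in\mathbf U_\alpha$.

Consider a play without hand-over that is valid for $T\in\mathcal L$. Each sign $\sigma$ named infinitely often is exhausted. Since $\mathcal L\in\mathbf D^\sigma_\alpha$ and there is no hand-over, $T$ is not $\sigma$-hard. So $A_\sigma$ converges to $T$ for each such sign, and the hypotheses converge to $T$. □

**Claim 2.** If the Opponent wins $G_I$, then $\mathrm{Pow}(\Pi)\subseteq\mathbf E_\alpha$.

*Proof of Claim.* Let $\mathbf M$ learn $\mathcal L$. Then $\mathcal L\in\mathbf I_\alpha$ by assumption. Given $L\subset H$ in $\mathcal L$, give $\mathbf M$ an enumeration of $L^+\cup H^-$ and let it play against the Opponent's strategy. Name $+$ when its hypothesis is $L$, and $-$ otherwise.

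Suppose all positions are rich. Then some sign named infinitely often is not guaranteed. If this sign is $+$, the play is valid for $H$, yet infinitely many hypotheses equal $L$. If it is $-$, the play is valid for $L$, yet infinitely many hypotheses differ from $L$. Both cases are impossible.

So a poor position occurs, and fact 2 supplies the sample required for $L$ and $H$. □

**Claim 3.** If the Guide wins $G_E$, then $\mathbf E_\alpha\subseteq\mathrm{Pow}(\Pi)$. This does not use the assumption of the lemma.

*Proof of Claim.* Let $\mathcal L\in\mathbf E_\alpha$. Follow the Guide's strategy, and hand over as soon as $\mathcal L[s]\in\mathbf U_\alpha$. It remains to define the hypotheses before hand-over. Some sign will be exhausted, but the learner does not know which.

For each pair of distinct comparable $K,K'\in\mathcal L$, fix a sample $w(K,K')=w(K',K)$ as in the definition of $\mathbf E_\alpha$. For either sign $\rho$,
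$$K^\rho\subset K'^\rho\quad\text{implies}\quad w(K,K')\subseteq K^\rho\cup K'^{-\rho}.$$
Call a pair $(K,\rho)$ *active* at $s$ if the following hold:

- $K\in\mathcal L[s]$, $K$ is not $\rho$-hard, and $t_\rho(K)\subseteq s$;
- no $K'\in\mathcal L$ satisfies both $K^\rho\subset K'^\rho$ and $w(K,K')^{-\rho}\subseteq s$.

The learner conjectures the language of the first active pair in a fixed list, if there is one. As $s$ grows, each pair changes its status at most twice.

Consider a play without hand-over that is valid for $T\in\mathcal L$. It exhausts some sign $\sigma$, and as in Claim 1, $T$ is not $\sigma$-hard. No sample $w(K,K')$ ever appears completely, since this would cause a hand-over.

If $T^\sigma\subset K'^\sigma$, then $w(T,K')^\sigma\subseteq T^\sigma$ eventually appears. Hence $w(T,K')^{-\sigma}$ never appears completely. So $(T,\sigma)$ is eventually always active.

Suppose $(K,\rho)$ is eventually always active and $K\ne T$. Then $T^\sigma\subset K^\sigma$. If $\rho=\sigma$, then $t_\sigma(K)\subseteq T^\sigma$, contrary to the definition of a tell-tale. If $\rho=-\sigma$, then $K^\rho\subset T^\rho$, and $w(K,T)^{-\rho}\subseteq T^\sigma$ eventually appears. This makes $(K,\rho)$ inactive, again a contradiction. So the hypotheses converge to $T$. □

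**Claim 4.** If the Opponent wins $G_E$, then $\mathrm{Pow}(\Pi)\subseteq\mathbf U_\alpha$.

*Proof of Claim.* Let a learner for $\mathcal L$ play against the Opponent's strategy, and give it only pauses. If a poor position occurs, fact 2 gives $\mathcal L\in\mathbf U_\alpha$. Otherwise $(p,\emptyset)\in\Pi$. The play is then valid for every language, so $\mathcal L$ has at most one member. □

If the Guide wins $G_I$, the power is $\mathbf I_\alpha$. Otherwise it is $\mathbf E_\alpha$ or $\mathbf U_\alpha$, according to who wins $G_E$. ∎

**Theorem 5.4** *For countable classes and arbitrary learners, the powers of Borel protocols are exactly*
$$\mathbf U_\alpha,\ \mathbf E_\alpha,\ \mathbf I_\alpha,\ \mathbf D^+_\alpha,\ \mathbf D^-_\alpha\quad(\alpha<\omega_1),\qquad\mathbf N,\qquad\mathbf{All}.$$

**Proof.** Suppose $\mathrm{Pow}(\Pi)$ is neither $\mathbf N$ nor $\mathbf{All}$. By Theorem 3.2 and Lemma 5.2, there is a least $\alpha$ such that $\mathrm{Pow}(\Pi)\subseteq\mathbf D^\sigma_\alpha$ for some $\sigma$. Minimality and Lemma 5.1 give $\mathbf U_\alpha\subseteq\mathrm{Pow}(\Pi)$.

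If $\mathrm{Pow}(\Pi)\not\subseteq\mathbf D^{-\sigma}_\alpha$, then Lemma 5.1 gives $\mathrm{Pow}(\Pi)=\mathbf D^\sigma_\alpha$. Otherwise Lemma 5.3 applies. So every power is a level.

We now realize each level. The levels $\mathbf D^\sigma_\alpha$ and $\mathbf N$ have been treated. Accepting only $C=\{+,-\}$ gives $\mathbf{All}$, and accepting every pair gives $\mathbf U_0$.

For $\mathbf U_\alpha$ with $\alpha>0$, let the first message select a protocol $\mathrm{Sw}(\rho,\beta)$ with $\beta<\alpha$, to be used from the next round on. For $\mathbf I_\alpha$, let the first signal select $\mathrm{Sw}(+,\alpha)$ or $\mathrm{Sw}(-,\alpha)$. The teacher may pause in the first round, so Lemma 2.4 and Proposition 4.1 give the stated powers.

For $\mathbf E_\alpha$, allow the learner once, in any round, to start a protocol $\mathrm{Sw}(\rho,\beta)$ of its choice with $\beta<\alpha$. If it never does so, accept iff $C\neq\emptyset$. The Guide wins $G_E$ by never using this option. By Claim 3, the power includes $\mathbf E_\alpha$.

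Conversely, let $\mathbf M$ learn $\mathcal L$ under this protocol. Whenever it uses the option with sample $s$, we have $\mathcal L[s]\in\mathbf U_\alpha$. If $L$ is $\sigma$-hard, Proposition 2.6(b) shows that it uses the option on some data from $L^\sigma$. If $L\subset H$ are in $\mathcal L$, it uses the option on an enumeration of $L^+\cup H^-$, since otherwise the play would be valid for both languages. Hence $\mathcal L\in\mathbf E_\alpha$. ∎

**Corollary 5.5** (a) *Among the powers of Borel protocols there is no infinite descending chain, and no three are pairwise incomparable.*

(b) *A Borel protocol under which the class of all finite and cofinite sets is learnable has power $\mathbf N$ or $\mathbf{All}$.*

**Proof.** Part (a) is immediate. For (b), let $\mathcal F$ be this class. Every nonempty $\mathcal F[s]$ contains cofinite sets, which are $+$-hard, and finite sets, which are $-$-hard. By induction on $\alpha$, no nonempty $\mathcal F[s]$ lies in any $\mathbf D^\sigma_\alpha$. ∎

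A protocol is *finite-state* if messages and signals come from finite alphabets and the four sets $\{p:(p,C)\in\Pi\}$ are given by deterministic Muller automata. Büchi and Landweber [5] proved that the winner of a game with an $\omega$-regular winning condition can be computed, and that this player has a finite-state winning strategy.

**Corollary 5.6** *The power of a finite-state protocol is $\mathbf N$, $\mathbf{All}$ or a level of finite index, and it can be computed from the automata. In particular, inclusion between the powers of finite-state protocols is decidable.*

**Proof.** First decide whether there is a forcing strategy. If so, the power is $\mathbf{All}$. If not, and the Guide wins $G_*$, the power is $\mathbf N$.

Otherwise the Opponent has a finite-state winning strategy in $G_*$. No reachable cycle of this strategy contains a change of sign. So the number of changes has a finite bound, and the power has finite index.

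By Theorem 4.3, the two inclusions in Lemma 5.1 exclude each other. For finite $n$, solving the $\omega$-regular game $G(q,\sigma,n)$ therefore decides both inclusions. The answer depends only on the states reached after $q$. We can thus find the least $\alpha$ in the proof of Theorem 5.4, the case that applies, and the states of the rich positions. The games $G_I$ and $G_E$ are then $\omega$-regular, and solving them determines the level. ∎

## 6 Losing Data and Constraining the Learner

Definition 2.1 asks only whether a sign is exhausted. A mode of presentation might also regulate timing, repetitions or the number of omissions. We first show that, on padded classes, such rules produce no further powers.

A *transcript* is a play without its hypotheses. Its *shape* records the dialogue and says, for each round, which of the following occurred: a pause, a new positive datum, a new negative datum, or a repetition of the datum first given in a specified round. If the data are correct for $K$, the *deficit* $m_\sigma\in\mathbb N\cup\{\infty\}$ is the number of elements of $K^\sigma$ that never occur.

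**Definition 6.1** Consider the pairs $(\tau,K)$ in which the data of the transcript $\tau$ are correct for $K$. An *anonymous mode* is a Borel set $\Gamma$ of such pairs with the following property. If a pair lies in $\Gamma$, then so does every pair with the same shape and no larger deficits. A play is valid for $K$ if its transcript and $K$ form a pair in $\Gamma$.

For equal deficits, this property is exactly invariance under permutations of $\mathbb N$, acting on the data and on $K$. For smaller deficits, it says that the teacher is never required to withhold data.

All three protocols of [10] are anonymous modes. For example, the basic protocol requires that each datum has the requested sign and that $m_\sigma$ is at most the number of requests for $-\sigma$. Fat texts and texts with boundedly many omissions are further examples.

Fix a bijective pairing function and call $\{\langle x,y\rangle:y\in\mathbb N\}$ *column $x$*. The *padding* $L^*$ is the union of column $0$ and the columns $x+2$ with $x\in L$. Let $\mathcal L^*=\{L^*:L\in\mathcal L\}$. This is the cylindrification used in [10], with one column always inside and one always outside.

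**Theorem 6.2** *For every anonymous mode $\Gamma$, the collection $\{\mathcal L:\mathcal L^*\text{ is learnable under }\Gamma\}$ is a level. In particular, if padding does not affect learnability under $\Gamma$, then the power of $\Gamma$ is a level.*

**Proof.** We define a protocol $\Pi$ whose signals also code the additional entries of a shape, so that its dialogues describe shapes. Put $(p,C)\in\Pi$ iff some $(\tau,K)\in\Gamma$ satisfies the following conditions:

- $\tau$ has shape $p$;
- $K$ is infinite and coinfinite;
- $C$ contains every $\sigma$ with $m_\sigma<\infty$.

There are countably many pairs of deficits. For each of them it suffices to test one canonical pair $(\tau,K)$, which can be built from $p$ in a Borel way whenever a suitable pair exists. So $\Pi$ is a Borel protocol. By Theorem 5.4, it is enough to show that $\mathcal L\in\mathrm{Pow}(\Pi)$ iff $\mathcal L^*$ is learnable under $\Gamma$.

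Suppose we have a learner for $\mathcal L$ under $\Pi$. Report the shape of the real transcript to it. Translate a datum from column $x+2$ into a datum about $x$, and data from columns $0$ and $1$ into pauses. Suppose the real play is valid for $L^*$. Whenever $m_\sigma$ is finite, every column of sign $\sigma$ is met, so the translated play exhausts $\sigma$ for $L$. Thus the translated play is valid, and padding the hypotheses learns $L^*$.

Conversely, suppose we have a learner for $\mathcal L^*$ under $\Gamma$. Build for it a transcript with the announced shape. When a new datum of sign $\sigma$ is due, use the least unused number in a column known to have that sign. Columns $0$ and $1$ ensure that there is one.

Suppose the real play is valid for $L$, with witness $(\tau,K)$. If this witness has finite $m_\sigma$, then the real play exhausts $\sigma$. Moreover, the shape calls for infinitely many new data of sign $\sigma$, because $K^\sigma$ is infinite. Our transcript therefore has deficit $0$ for this sign. So its deficits for $L^*$ are no larger than those of the witness, and it is valid for $L^*$. Removing the padding from the hypotheses learns $L$. ∎

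We turn to rules for the learner.

**Definition 6.3** A *constrained protocol* is a protocol $\Pi$ together with a set $Q$ of dialogues. To learn $\mathcal L$, a learner must also have its dialogue in $Q$ whenever the play is valid for a member of $\mathcal L$. The pair is *renewable* if, for every position $q$, we have $\Pi_q=\Pi$ and $\{p:qp\in Q\}=Q$. Neither $\Pi$ nor $Q$ is assumed to be Borel.

Restarting with finitely many switches [10] is renewable. Every sign requested infinitely often must be exhausted, and $Q$ requires the requests to converge. Equivalence with the formulation in [10] follows as in Remark 2.3, without returning to the beginning of the stored data.

Let $\mathbf R$ consist of the classes in which no language is both $+$-hard and $-$-hard. Then $\mathbf N\subset\mathbf R\subset\mathbf{All}$. The first inclusion is proper because of $\mathcal T$. The second is proper because of the class of sets differing from $\mathrm{Odd}$ in at most one element.

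A strategy for choosing messages, which may now read the data, *secures* a set $S$ of signs if the following holds. Each of its plays that is valid for any language $T$ has its dialogue in $Q$ and exhausts all signs of $S$ for $T$.

**Lemma 6.4** *Let $\mathcal L$ be learnable under $(\Pi,Q)$, and let $S\neq\emptyset$. If some $K\in\mathcal L$ is $(-\sigma)$-hard for every $\sigma\in S$, then $S$ can be secured.*

**Proof.** Let $\mathbf M$ learn $\mathcal L$. Use the construction of Theorem 3.2 with $L=H=K$ and two changes.

First, take $L_n=K$ if $-\notin S$, and take $H_n=K$ if $+\notin S$. Second, once $s$ has been given, stage $n$ ends when either of the following holds:

- $\mathbf M$ conjectures a member of $\{L_n,H_n\}-\{K\}$;
- the real data have mentioned all of $0,\ldots,n$.

Consider a real play that is valid for $T$. Let $p$ be its dialogue and $C$ its set of exhausted signs.

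Suppose all stages end. The invented content is $K^+\cup K^-$, and $(p,\{+,-\})\in\Pi$. So the simulated play is valid for $K$. Hence $p\in Q$ and $\mathbf M$ converges to $K$. Almost all stages then end for the second reason, so $C=\{+,-\}$.

Suppose stage $n$ never ends. Then $C\subseteq\{\rho\}$ for at least one sign $\rho$. Take any such $\rho$. As $(p,\{\rho\})\in\Pi$, the simulated play is valid for $L_n$ if $\rho=+$, and for $H_n$ if $\rho=-$. Hence $p\in Q$ and $\mathbf M$ converges to that language. Since the stage never ends, that language is $K$, which means $-\rho\notin S$. Applying this with $\rho=-\sigma$ to each $\sigma\notin C$ gives $S\subseteq C$. ∎

**Theorem 6.5** (a) *The power of every constrained protocol is $\mathbf{All}$ or is contained in $\mathbf R$.*

(b) *The renewable constrained protocols whose power includes $\mathbf D^+_0$ have exactly four powers:*
$$\mathbf D^+_0\subset\mathbf N\subset\mathbf R\subset\mathbf{All}.$$
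*These belong to text, newtext switching, restarting with finitely many switches, and informant.*

**Proof.** (a) If a learnable class lies outside $\mathbf R$, then Lemma 6.4 secures $\{+,-\}$. Conjecturing the first consistent language then learns any class.

(b) By renewability, any forcing or securing strategy can be started at any position, with the data passed through a queue. The class consisting of $\emptyset$ and all singletons lies in $\mathbf D^+_0$ and has a $-$-hard member. So $\{+\}$ can be secured.

Suppose the power exceeds $\mathbf D^+_0$. Then some learnable class has a $+$-hard member, and $\{-\}$ can be secured too. Run the learner of Proposition 3.1. At the start and at each change of its request, begin securing the requested sign. The requests converge, so one strategy is eventually followed for ever. Hence the power includes $\mathbf N$.

Suppose the power exceeds $\mathbf N$. A learner under $(\Pi,Q)$ is also a learner under $\Pi$, so Theorem 3.2 gives a forcing strategy. We learn $\mathcal L\in\mathbf R$ in phases. Call $(K,\sigma)$ a *candidate* at $s$ if $K\in\mathcal L[s]$, $K$ is not $\sigma$-hard, and $t_\sigma(K)\subseteq s$.

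*Phase $n$.* Follow the forcing strategy until the data have mentioned $0,\ldots,n$ and a candidate exists. Take the first candidate $(K,\sigma)$. Conjecture $K$ and secure $\{\sigma\}$ until a datum contradicts $K$. Then begin the next phase.

Consider a play valid for $T\in\mathcal L$. The first part of each phase ends, since otherwise both signs would be exhausted and $T$ would provide a candidate.

Suppose there were infinitely many phases. Then both signs would be exhausted, so the first candidate would eventually always have language $T$. It could never be contradicted, which is impossible.

So there is a last phase. The dialogue lies in $Q$, and the sign $\sigma$ of that phase is exhausted. Thus $t_\sigma(K)\subseteq T^\sigma\subseteq K^\sigma$, which gives $K=T$. Hence the power includes $\mathbf R$, and by (a) it is $\mathbf R$ or $\mathbf{All}$.

Text, $\mathrm{NewSw}$ and informant are renewable and have the stated powers. Under restarting with finitely many switches, alternation is a forcing strategy and a constant request secures its sign. So the phases above learn every class in $\mathbf R$.

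The two signs cannot be secured together under this protocol. To see this, take an infinite and coinfinite target and a teacher who always gives the next datum of the requested sign. The play is valid, and it exhausts only one sign if the requests converge. By Lemma 6.4, the power is exactly $\mathbf R$. ∎

## 7 Conclusion

For countable classes and arbitrary learners, every Borel protocol has one of the powers in Theorem 5.4. However complicated its rules are, it is equivalent to informant, to newtext switching, or to one of five kinds of protocol built from ordinal counters. The preference of Jain and Stephan for the newtext protocol thereby receives an exact justification: its power is the greatest below informant. Their restarting criterion with finitely many switches plays the same role when rules for the learner are allowed.

The scope of these results has definite limits. Modes that lose data are classified only on padded classes. Presentations that refer to particular numbers or to the particular target, such as ascending texts, membership queries and the negative information of [2], are not covered. For computable learners we have proved only Corollary 3.3. We have also not classified the constrained protocols that fail to be renewable.

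With three or more types of data, a teacher who withholds one type has a choice among the others, so the duality behind Lemma 5.1 is lost. We leave open whether the powers of Borel protocols are still well-quasi-ordered in that setting.
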